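# Nearly Tight Bounds for Forced-Choice Elicitation with Interval-Valued Utilities for Belief Function Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

In Denœux and Shenoy's utility theory for belief function lotteries, utilities are intervals and some lotteries are incomparable. If the decision-maker can report incomparability, $d$ intervals can be assessed to accuracy $\varepsilon$ with $O(d\log(1/\varepsilon))$ questions. We study the case where she must choose between two lotteries, and may choose arbitrarily when she has no strict preference. Her utilities then cannot always be recovered, and it can be impossible to find an undominated lottery among three. We show that one can nevertheless learn a rule for binary choices that never reverses a preference of margin more than $\varepsilon$. For deterministic procedures, the worst-case number of questions is $d/\varepsilon$ up to logarithmic factors. With $r$ outcomes, this holds in the general model ($d=2^r-1$, $r\ge3$, $\varepsilon\le10^{-4}$) and under the dominance assumption ($d=r(r+1)/2$, $r\ge5$, $\varepsilon\le10^{-4}/r$). The lower bound rests on a covering inequality for planks that avoid the origin.

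## 1. Introduction

Our aim is to determine how far the elicitation method in Denœux and Shenoy's utility theory [9] can be improved. That theory assigns an interval of utilities to each Dempster-Shafer belief function (bf) lottery, and prefers one lottery to another when both endpoints are at least as high. An interval is assessed by varying a reference lottery until the decision-maker (DM) declares it incomparable with a given focal set. The design of a rigorous elicitation methodology is left open in [9].

This method depends on reports of incomparability, which many experiments do not collect. In their Example 6, Denœux and Shenoy observe that a DM who has to pick one of two incomparable lotteries may do so arbitrarily. Such answers are troublesome because the analyst does not know which answers they are, and repeating a question does not expose them. Can reports of incomparability be dispensed with, and at what price?

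We first have to settle what can be learned. We show by example that no number of forced binary choices guarantees recovery of the utilities, or even selection of an undominated lottery from a menu of three. A more modest goal is a *safe rule*: a way of choosing from pairs, on the DM's behalf, that never selects a lottery whose two endpoints are both lower by more than $\varepsilon$.

Our main result is that the worst-case number $N$ of forced choices that a deterministic procedure needs to find a safe rule satisfies

$$
c\,\frac{d}{\varepsilon\log(1/\varepsilon)}\;\le\;N\;\le\;C\,\frac d\varepsilon\,\log^{13}\frac d\varepsilon , \tag{1}
$$

where $c,C>0$ are absolute constants. In the general model, $d=2^r-1$, and we assume $r\ge3$ and $\varepsilon\le10^{-4}$. Under the dominance assumption of [9], $d=r(r+1)/2$, and we assume $r\ge5$ and $\varepsilon\le10^{-4}/r$.

When incomparability can be reported, $2d\lceil\log_2(1/\varepsilon)\rceil$ questions are enough. Forbidding that one answer therefore makes the cost exponential in the number of digits of accuracy. The lower bound allows adaptive questions about arbitrary bf lotteries. The upper bound uses at most two focal sets of unknown utility per question, and one would not be enough.

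The article is organized as follows. Section 2 recalls the utility theory. Section 3 defines the elicitation problem and gives the examples. Section 4 proves (1). Section 5 discusses related work, and Section 6 concludes.

## 2. Denœux and Shenoy's Utility Theory

Let $\mathbf O=\{O_1,\dots,O_r\}$ be a set of outcomes with $O_1\succsim\dots\succsim O_r$ and $O_1\succ O_r$. A bf lottery $L$ is given by nonnegative masses $m(\mathsf a)$, summing to 1, on the nonempty sets $\mathsf a\subseteq\mathbf O$. It is a *reference lottery* if all its mass is on $\{O_1\}$, $\{O_r\}$ and $\{O_1,O_r\}$. Convex combinations of lotteries are convex combinations of their masses.

By Theorem 4.2 of [9], a preference satisfying Assumptions 4.1–4.6 of that paper is described by intervals $[\underline u_{\mathsf a},\overline u_{\mathsf a}]\subseteq[0,1]$. We write them as the columns $X_{\mathsf a}=(\underline u_{\mathsf a},\overline u_{\mathsf a})$ of a two-row matrix $X$, the DM's *table*. The utility of $L$ is

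$$
U_X(L)=\sum_{\mathsf a}m(\mathsf a)X_{\mathsf a}\in\mathbb R^2,
$$

and $L\succsim L'$ if and only if $U_X(L)\ge U_X(L')$ in both coordinates. The table satisfies

$$
X_{\{O_i\}}=(x_i,x_i),\qquad 1=x_1\ge\dots\ge x_r=0,\qquad X_{\{O_1,O_r\}}=(0,1). \tag{2}
$$

Conversely, every such table defines a preference satisfying these assumptions. Compound lotteries are ranked by their reductions, and transferring the mass of a focal set to its equivalent reference lottery leaves $U_X$ unchanged. We call the set of these tables the *general model*. It has $d=2^r-1$ columns.

**Remark 1.** The last equation in (2) is forced by the monotonicity assumption of [9], because $\{O_1,O_r\}$ is itself a reference lottery. Some examples in [9] give this set a narrower interval. Our lower bound remains valid if such tables are admitted too, since they only enlarge the model. Our upper bound uses (2).

The dominance assumption (Assumption 4.7 of [9]) requires $X_{\mathsf a}\ge X_{\mathsf b}$ whenever the best and worst outcomes of $\mathsf a$ are respectively at least as good as those of $\mathsf b$. Then $X_{\mathsf a}$ depends only on the smallest index $i$ and the largest index $j$ occurring in $\mathsf a$. We keep one column for each pair $i\le j$ and call this the *dominance model*. It has $d=r(r+1)/2$ columns. When the $x_i$ are distinct, dominance says exactly that both rows are nonincreasing in $i$ and in $j$.

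**Example 1 (A family of tables).** Let $r\ge4$ and $\bar r=\lfloor r/2\rfloor$. Fix $1=x_1>\dots>x_r=0$ with $x_{\bar r}=0.9$ and $x_{\bar r+1}=0.1$. Assign intervals as follows.

| Column $(i,j)$ | Interval |
|---|---|
| $j\le\bar r$ or $i>\bar r$ | $[x_j,x_i]$ |
| $i=1$ and $\bar r<j<r$ | $[0.9,1]$ |
| $1<i\le\bar r$ and $j=r$ | $[0,0.1]$ |
| $(1,r)$ | $[0,1]$ |

The remaining columns, with $1<i\le\bar r<j<r$, form the *free block*. Fill it with any subintervals of $[0.1,0.9]$ whose endpoints are nonincreasing in $i$ and $j$. Comparing adjacent columns shows that the resulting table belongs to the dominance model.

## 3. Basic Definitions for Forced-Choice Elicitation

Throughout, $\|\cdot\|$ is the largest absolute value of an entry of a vector or matrix. For $v,v'\in\mathbb R^2$, we write $v\gg v'$ if both coordinates of $v$ are strictly larger. For $\lambda\in[0,1]$, we put $v(\lambda)=(1-\lambda)v_1+\lambda v_2$.

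### 3.1. Forced choices and safe rules

A *question* is a pair of bf lotteries, of which the DM must name one. An answer is *permitted* by $X$ unless the other lottery is strictly preferred under $X$. A table is *consistent* with a sequence of answers if it permits all of them.

**Definition 1 (Safe rule).** A lottery $L$ is *$\varepsilon$-better* than $L'$ under $X$ if $U_X(L)-U_X(L')\gg(\varepsilon,\varepsilon)$. A *rule* selects one lottery from every pair. It is *$\varepsilon$-safe* for $X$ if it selects $L$ from $\{L,L'\}$ whenever $L$ is $\varepsilon$-better than $L'$.

A *procedure* chooses questions deterministically, using earlier answers, and outputs a rule. The rule must be $\varepsilon$-safe for the DM's table, whichever table of the model she has and whichever permitted answers she gives. We denote the least worst-case number of questions by $N_{\rm gen}(r,\varepsilon)$ in the general model and by $N_{\rm dom}(r,\varepsilon)$ in the dominance model.

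Call two tables *opposed* if, for some $L$ and $L'$, one makes $L$ $\varepsilon$-better than $L'$ and the other makes $L'$ $\varepsilon$-better than $L$.

**Proposition 1.**

(a) *A set of tables has a common $\varepsilon$-safe rule if and only if no two of its members are opposed.*

(b) *If some $\lambda\in[0,1]$ satisfies $|X_k(\lambda)-X'_k(\lambda)|\le\varepsilon$ for all columns $k$, then $X$ and $X'$ are not opposed.*

*Proof.* (a) Necessity is clear. For sufficiency, select $L$ from $\{L,L'\}$ whenever some table in the set makes it $\varepsilon$-better, and decide the other pairs arbitrarily.

(b) At this $\lambda$, the two tables give every lottery values that differ by at most $\varepsilon$. The values they give to the difference between two lotteries therefore differ by at most $2\varepsilon$. ∎

Suppose for a moment that the DM can report her actual relation between two lotteries. A set $\mathsf a$ is weakly preferred to the reference lottery of utility $(p,p)$ exactly when $p\le\underline u_{\mathsf a}$, and the reverse preference holds exactly when $p\ge\overline u_{\mathsf a}$. The method of [9, Section 4.5], run by bisection, thus confines every entry to an interval of length $\varepsilon$ in $2d\lceil\log_2(1/\varepsilon)\rceil$ questions. By Proposition 1, this gives a safe rule.

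### 3.2. Threshold questions

Let $\theta\in\mathbb R^d$ and $s\in\mathbb R^2$, and let $K\ge\sum_k|\theta_k|+|s_1|+|s_2-s_1|$ be positive. By (2),

$$
X\theta-s=\sum_k\theta_kX_k-s_1X_{\{O_1\}}-(s_2-s_1)X_{\{O_1,O_r\}}.
$$

Divide the coefficients on the right by $K$. Use the positive ones as masses of $L$ and the absolute values of the negative ones as masses of $L'$. Put the remaining mass of each lottery on $\{O_r\}$. Then, for every table $X$,

$$
U_X(L)-U_X(L')=(X\theta-s)/K. \tag{3}
$$

We call this the *threshold question* $(\theta,s)$. The answer $L$ excludes every table with $s\gg X\theta$. The answer $L'$ excludes every table with $X\theta\gg s$.

### 3.3. What forced choices cannot do

Suppose two tables agree, at some $\lambda\in(0,1)$, on all columns used in a question. They cannot have opposite strict preferences on that question, because a strict preference gives a strict inequality at every $\lambda\in(0,1)$. Note also that if one interval lies in the interior of another, the two columns agree at some $\lambda\in(0,1)$.

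**Example 2 (Three lotteries).** In Example 1, fill the whole free block with a single interval. Let $X^1,X^2,X^3$ be the tables obtained from $[0.1,0.9]$, $[0.2,0.6]$ and $[0.5,0.5]$. Any two of them agree on all columns at some interior $\lambda$. Hence every question has an answer permitted by all three, and a DM who gives these answers never reveals which table is hers.

Let $\mathsf a$ be a set in the free block, regarded as a lottery. Let $A$ and $B$ be the reference lotteries with utility intervals $[0.04,0.84]$ and $[0.44,0.44]$. Put

$$
L_1=\tfrac12A+\tfrac12B,\qquad L_2=\tfrac12\mathsf a+\tfrac12B,\qquad L_3=\mathsf a .
$$

Their utility intervals are as follows.

| | $L_1$ | $L_2$ | $L_3$ | Strict preference |
|---|---|---|---|---|
| $X^1$ | $[0.24,0.64]$ | $[0.27,0.67]$ | $[0.1,0.9]$ | $L_2\succ L_1$ |
| $X^2$ | $[0.24,0.64]$ | $[0.32,0.52]$ | $[0.2,0.6]$ | $L_1\succ L_3$ |
| $X^3$ | $[0.24,0.64]$ | $[0.47,0.47]$ | $[0.5,0.5]$ | $L_3\succ L_2$ |

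Whichever lottery we recommend, and however many questions we ask, it may be dominated with a margin of at least $0.03$. For $\varepsilon<0.03$, any rule that is safe for all three tables is cyclic. We therefore cannot require the output of a procedure to be a real-valued utility function.

**Example 3 (One focal set at a time).** Take $r=5$ in Example 1, so that the free block consists of $(2,3)$ and $(2,4)$. Let $X$ give these columns the intervals $[0.6,0.7]$ and $[0.2,0.4]$. Let $X'$ give them $[0.59,0.9]$ and $[0.39,0.39]$. Every question that uses at most one of the two columns has an answer permitted by both tables.

The equal mixture of the two columns has utility $[0.4,0.55]$ under $X$ and $[0.49,0.645]$ under $X'$. Comparison with the reference lottery of utility $[0.445,0.595]$ shows that the tables are opposed when $\varepsilon<0.045$. Thus forced choices between a single focal set and a reference lottery cannot guarantee a safe rule.

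## 4. The Number of Forced Choices

Sections 4.1 and 4.2 prove the lower bound in (1). Sections 4.3 and 4.4 prove the upper bound.

### 4.1. Planks that avoid the origin

A plank is the region between two parallel hyperplanes. In our lower bound, each answer removes planks that avoid the origin from a space of parameters. The relevant size of such a plank is its half-width divided by the distance from its middle hyperplane to the origin. We show that covering a shell around the origin requires total size proportional to the dimension.

The proof adapts Bang's maximization argument [4]. We first change the metric, using a regularized form of the normalization of Tyler [18] and Forster [11].

**Lemma 1 (Uncovered point in a shell).** *Let $\varphi_1,\dots,\varphi_N\in\mathbb R^n$ and $\tau_1,\dots,\tau_N\in(0,\frac12]$, with $\sum_i\tau_i\le n/100$. Then there is $y\in\mathbb R^n$ such that*

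$$
\tfrac14\le\|y\|\le\tfrac54\qquad\text{and}\qquad|\varphi_i\cdot y-1|\ge\tau_i\quad\text{for all } i .
$$

*Proof.* The symmetric matrices $Q$ with $I\preceq Q\preceq I+800\sum_i\tau_i\varphi_i\varphi_i^{T}$ form a compact convex set. By Brouwer's fixed point theorem, it contains a solution of

$$
Q=I+50\sum_i\frac{\tau_i\,\varphi_i\varphi_i^T}{\max(\sigma_i^2,1/16)},\qquad \sigma_i=(\varphi_i^TQ^{-1}\varphi_i)^{1/2}. \tag{4}
$$

Write $|y|_Q=(y^TQy)^{1/2}$, so that $\|y\|\le|y|_Q$. Multiplying (4) by $Q^{-1}$ and taking traces gives $n\le\operatorname{tr}Q^{-1}+n/2$. Hence $(Q^{-1})_{kk}\ge\frac12$ for some $k$. Let $y^0$ be the $k$th column of $Q^{-1}$. Then $y^0_k\ge\frac12$ and $|y^0|_Q^2=(Q^{-1})_{kk}\le1$.

Let $E=\{i:\sigma_i>\frac14\}$, write $t_+=\max(t,0)$, and define

$$
\Phi(y)=\sum_{i\in E}\frac{4\tau_i}{\sigma_i^2}(\varphi_i\cdot y-1)_+-\frac12|y-y^0|_Q^2 .
$$

Since $4(t-1)_+\le t^2$, Eq. (4) bounds the sum by $|y|_Q^2/50$. Therefore $\Phi$ attains its maximum at some point $y$. From $\Phi(y)\ge\Phi(y^0)\ge0$, we get

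$$
|y-y^0|_Q\le\tfrac15|y|_Q\le\tfrac15\bigl(|y-y^0|_Q+1\bigr).
$$

Thus $|y-y^0|_Q\le\frac14$. It follows that $y_k\ge\frac14$ and $\|y\|\le|y|_Q\le\frac54$.

If $i\notin E$, then $|\varphi_i\cdot y|\le\sigma_i|y|_Q\le\frac5{16}$, which gives the required inequality.

If $i\in E$, put $v=2\tau_iQ^{-1}\varphi_i/\sigma_i^2$. Then $\varphi_i\cdot v=2\tau_i$ and $|v|_Q^2=4\tau_i^2/\sigma_i^2$. Every term of the sum in $\Phi$ is convex, so its second differences are nonnegative. Keeping only the $i$th term and the quadratic term, we obtain

$$
0\ge\Phi(y+v)+\Phi(y-v)-2\Phi(y)\ge\frac{4\tau_i}{\sigma_i^2}\Bigl(\bigl(2\tau_i-|\varphi_i\cdot y-1|\bigr)_+-\tau_i\Bigr).
$$

Hence $|\varphi_i\cdot y-1|\ge\tau_i$. ∎

The order $n$ is best possible, since $4n$ planks perpendicular to the coordinate axes, each with $\tau_i=\frac12$, cover the shell.

### 4.2. The lower bound

We give one column about $1/\varepsilon$ possible intervals, nested and with alternating midpoints. Each of them leads to a separate covering problem in dimension of order $d$. A single answer contributes only $O(\log(1/\varepsilon))$ to all these problems together.

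**Theorem 4.1 (Lower bound).** *There is an absolute constant $c>0$ such that*

$$
N_{\rm gen}(r,\varepsilon)\ge\frac{c\,2^r}{\varepsilon\log(1/\varepsilon)}\quad\text{for } r\ge3,\ 0<\varepsilon\le10^{-4},
$$

$$
N_{\rm dom}(r,\varepsilon)\ge\frac{c\,r^2}{\varepsilon\log(1/\varepsilon)}\quad\text{for } r\ge5,\ 0<\varepsilon\le10^{-4}/r .
$$

*Proof.* Put $\kappa=7\varepsilon$ and $W=\lfloor1/(45\kappa)\rfloor\ge2$.

*The tables.* We select $n+1$ columns, labelled $0,1,\dots,n$, and keep all other columns fixed. For $\omega\in\{1,\dots,W\}$ and $y\in[-40,40]^n$, the table $X^{\omega,y}$ has

$$
X_0=\bigl(0.7+\kappa((-1)^\omega-8\omega),\ \ 0.7+\kappa((-1)^\omega+8\omega)\bigr),
$$

$$
X_k=(g_k-\kappa y_k,\ \ g_k+0.1+\kappa y_k),\qquad k=1,\dots,n .
$$

Both entries of $X_0$ lie in $[0.5,0.9]$, and $|\kappa y_k|\le280\varepsilon\le0.028$.

In the general model, select all non-singleton sets other than $\{O_1,O_r\}$, and take $g_k=0.25$. Here $n=2^r-r-3$.

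In the dominance model, select the free block of Example 1. Let column $0$ be $(2,\bar r+1)$, and take $g_{(i,j)}=0.35-(i+j)/(10r)$ for the other columns of the block. Their entries lie in $[0.1,0.5]$. They are nonincreasing in $i$ and $j$ because $|\kappa y_k|<1/(20r)$. So all the tables satisfy dominance. Here $n=(\bar r-1)(r-1-\bar r)-1$.

In both cases, $n$ is at least a positive absolute constant times $d$.

*The answers.* For a question $\{L,L'\}$, there are numbers $\theta_0,t,q$ and a vector $\varphi\in\mathbb R^n$, depending only on the question, such that under $X^{\omega,y}$

$$
U(L)-U(L')=\kappa\,(b-e,\ b+e),\qquad b=\theta_0(-1)^\omega-t,\qquad e=8\theta_0\omega-q+\varphi\cdot y .
$$

The answer $L$ is permitted if $b\ge0$, and $L'$ is permitted if $b\le0$. Both are permitted if $|b|<|e|$.

If $|t|\ge|\theta_0|$, then $b\ge0$ for all $\omega$ or $b\le0$ for all $\omega$. The DM gives the corresponding answer, and no table of the family is excluded.

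Otherwise, after exchanging $L$ and $L'$ if necessary and dividing by a positive constant, we may assume $\theta_0=1$ and $|t|<1$. Then $b$ has the sign of $(-1)^\omega$, and $|b|<2$. Let $\omega^*$ be an integer nearest to $q/8$. The DM names $L$ if $\omega^*$ is even, and $L'$ if it is odd.

This excludes no table with $\omega=\omega^*$. For $\omega\ne\omega^*$, we have $|q-8\omega|\ge4|\omega-\omega^*|$. A table is excluded only if $|e|<2$, and hence only if

$$
\left|\frac{\varphi\cdot y}{q-8\omega}-1\right|<\frac1{2|\omega-\omega^*|}. \tag{5}
$$

In particular, no table $X^{\omega,0}$ is ever excluded.

*Two consistent tables.* For one question, the right-hand sides of (5) sum over $\omega\neq\omega^*$ to at most $1+\ln W$. Suppose a procedure stops after

$$
N\le\frac{nW}{100(1+\ln W)} \tag{6}
$$

questions. Then for some $\omega$, the right-hand sides of (5) sum over the questions to at most $n/100$. Apply Lemma 1 to the corresponding vectors $32\varphi/(q-8\omega)$, and multiply the resulting point by 32. This gives $y$ with $8\le\|y\|\le40$ such that $X=X^{\omega,y}$ is consistent. Choose $\omega'\in\{1,\dots,W\}$ with $|\omega-\omega'|=1$. The table $X'=X^{\omega',0}$ is also consistent.

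*They are opposed.* Choose $k$ with $|y_k|\ge8$. Let $\theta$ have entry $1$ at column $0$, entry $-8(\omega-\omega')/y_k$ at column $k$, and zeros elsewhere. Then

$$
(X-X')\theta=2\kappa(-1)^\omega(1,1).
$$

Put $s=(X+X')\theta/2$. Each of $\sum_l|\theta_l|$, $|s_1|$ and $|s_2-s_1|$ is at most 2, so (3) applies with $K=6$. It gives two lotteries whose utility difference is $(\kappa/6)(1,1)$ under one table and $-(\kappa/6)(1,1)$ under the other. Since $\kappa/6>\varepsilon$, no rule is safe for both. A correct procedure must therefore violate (6), which proves the theorem. ∎

The DM's answers in this proof are fixed in advance. The bound thus also holds for randomized procedures that are never wrong.

### 4.3. Questions about one or two columns

By Proposition 1, it suffices to make any two consistent tables nearly agree at some $\lambda$. Our plan is to achieve this for each column separately, and then to make every difference of consistent tables nearly of rank one, so that a single $\lambda$ serves all columns.

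The subroutines below act on a set $G$ of tables and delete those that are inconsistent with the answers received. Their guarantees hold for any answers, whether or not $G$ contains the DM's table. A *difference* is a matrix $\Delta=X-X'$ with $X,X'$ in the current set $G$. Diameters refer to $\|\cdot\|$.

**Lemma 2 (One column).** *Let $0<\gamma\le\frac12$. After $O(\gamma^{-1}\log(1/\gamma))$ threshold questions on column $k$, every difference $\Delta$ satisfies $|\Delta_k(\lambda)|\le2\gamma$ for some $\lambda\in[0,1]$.*

*Proof.* For each multiple $q$ of $\gamma$ in $[0,1]$, run a binary search over multiples $s$ of $\gamma$, comparing $X_k$ with $(s,s+q)$. No table has $(0,q)\gg X_k$, and none has $X_k\gg(s,s+q)$ when $s\ge1$. The search therefore finds $s$ such that no remaining table satisfies

$$
(s,s+q)\gg X_k\qquad\text{or}\qquad X_k\gg(s+\gamma,s+\gamma+q).
$$

Put $\ell_q(\lambda)=s+q\lambda$. For every remaining table, $X_k(\lambda)-\ell_q(\lambda)$ takes a value in $[0,\gamma]$ somewhere on $[0,1]$.

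Given $X$ and $X'$, choose $q$ within $\gamma$ of the width of the interval $X_k$. Then $X_k(\lambda)-\ell_q(\lambda)\in[-\gamma,2\gamma]$ for all $\lambda$. Now take $\lambda$ with $X'_k(\lambda)-\ell_q(\lambda)\in[0,\gamma]$. ∎

Write $\det(v,v')$ for the determinant of two plane vectors. Given a bound $D$ on the diameter of $G$, call columns $k,l$ *$\eta$-linked* if

$$
|\det(\Delta_k,\Delta_l)|\le\eta D^2\quad\text{for every difference }\Delta .
$$

This property is preserved when $G$ shrinks. In the next proof, progress is measured by counting pairs of hypotheses, as in [7, 12].

**Lemma 3 (Two columns).** *Let $\operatorname{diam}G\le D$ and $0<\eta\le1$. Any two columns can be made $\eta$-linked by $O(\eta^{-1}\log(2/\eta))$ threshold questions on those columns.*

*Proof.* Translation and rescaling preserve the class of threshold questions. So we may assume that $D=1$ and that the $2\times2$ submatrices on the two columns have entries in $[0,1]$. Let $h=\eta/400$. Round all entries down to multiples of $h$, and let $H$ be the set of rounded submatrices of the remaining tables.

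Call $(S,T)\in H^2$ *bad* if $|\det(S-T)|\ge\eta/2$. Rounding changes the determinant of a difference by at most $4h$, so it suffices to eliminate all bad pairs. There are at most $(1+1/h)^8$ of them. We show that, while any remain, some question eliminates a fraction $\Omega(\eta)$ of them whatever the answer.

Let $\mu$ be the distribution of the first member of a uniformly random bad pair. By symmetry, the second member has the same distribution. Draw seven independent bad pairs $(S_i,T_i)$. The function $\det(S-T)$ is a sum of six products of a function of $S$ and a function of $T$. Hence the $7\times7$ matrix $(\det(S_i-T_j))$ is singular, and so it is not strictly diagonally dominant. One of its 42 off-diagonal entries thus has absolute value at least $\eta/12$. It follows that, for independent $S,T$ with distribution $\mu$,

$$
\Pr\bigl(|\det(S-T)|\ge\eta/12\bigr)\ge1/42. \tag{7}
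$$

Let $a_S$ be the first row of $S$, and let $w_S$ be its second row minus its first. Choose a set $\Theta=-\Theta$ of $O(1/h)$ Euclidean unit vectors such that every unit vector is within Euclidean distance $h/3$ of one of them. Put $p=1/(100|\Theta|)$. For $S\in H$ and $\theta\in\Theta$, let

$$
Z(S,\theta)=\{T\in H:|\theta\cdot(w_T-w_S)|\le h\}.
$$

Call $T\in Z(S,\theta)$ *extreme* for $(S,\theta)$ if

$$
\mu\{T'\in Z(S,\theta):\theta\cdot a_{T'}\ge\theta\cdot a_T\}<p .
$$

For fixed $(S,\theta)$, the extreme matrices have total mass less than $p$. So the probability that one of two independent samples is extreme for the other, for some $\theta$, is less than $2p|\Theta|=1/50$. By (7), we can fix $S,T$ with $|\det(T-S)|\ge\eta/12$ for which this does not happen.

We have $\det(T-S)=\det(a_T-a_S,w_T-w_S)$, and $w_T-w_S$ has Euclidean length less than 3. Approximating a suitably oriented unit normal to $w_T-w_S$, we find $\theta\in\Theta$ with

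$$
|\theta\cdot(w_T-w_S)|\le h,\qquad\theta\cdot(a_T-a_S)\ge\eta/36-h\ge10h .
$$

Ask the question $(\theta,s)$ with $s_1=\theta\cdot(a_S+a_T)/2$ and $s_2=s_1+\theta\cdot w_S$.

Since $T$ is not extreme for $(S,\theta)$, matrices $T'$ of total mass at least $p$ satisfy $T'\theta-s\ge(5h,4h)$. Since $S$ is not extreme for $(T,-\theta)$, matrices $S'$ of total mass at least $p$ satisfy $s-S'\theta\ge(5h,3h)$. Undoing the rounding changes each coordinate by less than $2h$.

Either answer therefore removes from $H$ a set of mass at least $p$. By the definition of $\mu$, it removes at least a fraction $p=\Omega(\eta)$ of the bad pairs. ∎

### 4.4. The upper bound

Applying Lemma 3 to all pairs of columns would take about $d^2$ calls. We avoid this by showing that links pass through any column on which $G$ is still spread out. Call a column *live* if its diameter on $G$ exceeds $D/2$.

**Lemma 4 (Composition of links).** *Let $\operatorname{diam}G\le D$. If a live column $j$ is $\eta$-linked to both $k$ and $l$, then $k$ and $l$ are $2^9\eta$-linked.*

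*Proof.* Take $D=1$, and let $\Delta=X-X'$ be a difference. Since $j$ is live, there is $X''\in G$ such that $P=X-X''$ has $\|P_j\|\ge\frac14$. The matrices $P$, $\Delta$ and $P-\Delta$ are all differences, so

$$
|\det(P_j,\Delta_k)+\det(\Delta_j,P_k)|\le3\eta .
$$

Choose $\rho_k$ so that $P_k-\rho_kP_j$ vanishes in the row where $P_j$ is largest in absolute value. Then $|\rho_k|\le4$, and the other entry has absolute value $|\det(P_j,P_k)|/\|P_j\|\le4\eta$. Hence $v_k=\Delta_k-\rho_k\Delta_j$ satisfies

$$
\|v_k\|\le5,\qquad|\det(P_j,v_k)|\le7\eta .
$$

Define $\rho_l$ and $v_l$ in the same way. The identity

$$
\det(v_k,v_l)\,P_j=\det(P_j,v_l)\,v_k-\det(P_j,v_k)\,v_l
$$

gives $|\det(v_k,v_l)|\le280\eta$. Finally,

$$
\det(\Delta_k,\Delta_l)=\det(v_k,v_l)+\rho_k\det(\Delta_j,\Delta_l)+\rho_l\det(\Delta_k,\Delta_j),
$$

which has absolute value at most $288\eta$. ∎

A column can cease to be live as answers arrive. We therefore spread the links evenly over the live columns and repair them when necessary.

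**Lemma 5 (One scale).** *Let $\operatorname{diam}G\le D$ and $0<\eta\le1$. After $O(d\eta^{-1}\log^{11}(2d/\eta))$ questions, either $\operatorname{diam}G\le D/2$ or all pairs of columns are $\eta$-linked.*

*Proof.* Put $t=\lceil\log_2(2\log_2d+2)\rceil$ and $\eta'=2^{-9t}\eta$. We stop as soon as no column is live, since then $\operatorname{diam}G\le D/2$.

Assign the indices $k=1,\dots,d$ one at a time to live columns $\pi(k)$, always choosing a live column that holds the fewest indices. Whenever columns cease to be live, reassign their indices by the same method. The *required pairs* are

$$
(k,\pi(k))\ \text{ for } 1\le k\le d,\qquad(\pi(k),\pi(\lfloor k/2\rfloor))\ \text{ for } 2\le k\le d .
$$

While some required pair is not $\eta'$-linked, apply Lemma 3 to it with parameter $\eta'$, and update $\pi$.

Order the initially live columns by the time at which they cease to be live, breaking ties arbitrarily and placing those that remain live last. The $m$th column from the end receives indices only while at least $m$ columns are live. So it receives at most $\lceil d/m\rceil$ indices in total. There are thus $O(d\log 2d)$ assignments, each creating at most four required pairs. Each call to Lemma 3 takes $O(\eta^{-1}\log^{10}(2d/\eta))$ questions, which gives the stated count.

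Suppose the process ends with all required pairs linked. The edges $(k,\lfloor k/2\rfloor)$ form a binary tree. Hence any two columns are joined by a walk of at most $2\log_2d+2\le2^t$ required pairs whose interior columns are live. Splitting the walk in half and applying Lemma 4 inductively shows that its ends are $2^{9t}\eta'$-linked. ∎

Let $M(\Delta)$ denote the largest absolute value of a $2\times2$ minor of $\Delta$. Lemma 5 bounds $M(\Delta)$ in terms of $D$. We need a bound in terms of $\|\Delta\|$, which may be much smaller.

A classical fact in the geometry of matrices [13] says that if all differences in a set have rank at most one, then they share a column direction or a row direction. The next lemma is an approximate version. It has a third case, in which the set is close to a segment and can be cut in two.

**Lemma 6 (Splitting).** *Suppose $D/2<\operatorname{diam}G\le D$, all pairs of columns are $\eta$-linked, and $12\eta\le\beta\le1$. Then there are subsets $G_1,G_2\subseteq G$, possibly empty and of diameter at most $(\frac12+4\beta)D$, such that any two tables of $G$ that do not both belong to the same $G_i$ have a difference satisfying*

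$$
M(\Delta)\le1000\,(\eta D/\beta)\,\|\Delta\| . \tag{8}
$$

*Proof.* Take $D=1$ and a difference $P$ with $\|P\|>\frac12$. Exchanging the rows if necessary, assume $|P_{1j}|=\|P\|$.

Transform every difference $\Delta$ as follows. Subtract $P_{2j}/P_{1j}$ times row 1 from row 2. Then, for each $k\ne j$, subtract $P_{1k}/P_{1j}$ times column $j$ from column $k$. All multipliers have absolute value at most 1, and the minors on columns $j,k$ are unchanged. Write $(x,z)$ for column $j$ of the result and $(y_k,t_k)$ for column $k\neq j$. Here $x=\Delta_{1j}$, so $|x|\le1$. For $P$ itself, $z=y_k=0$ and $|t_k|\le2\eta$.

Let $f$ be the minor on columns $j,k$, viewed as a quadratic form. For differences $\Delta=X^1-X^2$ and $\Delta'=X^3-X^4$, we have

$$
f(\Delta+\Delta')-f(\Delta)-f(\Delta')=f(X^1-X^4)+f(X^2-X^3)-f(X^1-X^3)-f(X^2-X^4).
$$

Using primes for the transformed entries of $\Delta'$, we deduce

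$$
|xt'_k+x't_k-zy'_k-z'y_k|\le4\eta .
$$

Taking $\Delta'=P$ gives $|t_k|\le12\eta$ for every difference. Consequently, for any two differences,

$$
|zy_k|\le13\eta,\qquad|z'y'_k|\le13\eta,\qquad|zy'_k+z'y_k|\le28\eta .
$$

The product of $zy'_k$ and $z'y_k$ is at most $(13\eta)^2$ in absolute value. So one of them has absolute value at most $13\eta$, and both have absolute value at most $41\eta$. Let $y^*$ and $z^*$ be the suprema of $|y_k|$ and $|z|$ over all differences and all $k\neq j$. We have shown that $y^*z^*\le41\eta$.

If $y^*>\beta$, the second row of every transformed difference is bounded by $41\eta/\beta$. If $z^*>\beta$, all its columns other than $j$ have this bound. Its entries are at most $4\|\Delta\|$ in absolute value, so in either case its minors are bounded by $328(\eta/\beta)\|\Delta\|$. Undoing the transformation multiplies this bound by at most 3. Thus (8) holds for all differences, and we take $G_1=G_2=\emptyset$.

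Otherwise, $|y_k|$, $|z|$ and $|t_k|$ are always at most $\beta$. Undoing the transformation gives $\|\Delta\|\le|\Delta_{1j}|+3\beta$. The entries $X_{1j}$ of the tables in $G$ lie in some interval $[s,s+1]$. Put

$$
G_1=\{X\in G:X_{1j}\le s+\tfrac12+\beta\},\qquad G_2=\{X\in G:X_{1j}\ge s+\tfrac12\}.
$$

These sets have the required diameter. Two tables that do not both belong to the same $G_i$ have $\|\Delta\|>\beta$, so $M(\Delta)\le\eta\le(\eta/\beta)\|\Delta\|$. ∎

**Theorem 4.2 (Upper bound).** *In either model, for $r\ge2$ and $0<\varepsilon\le\frac12$, a deterministic procedure finds an $\varepsilon$-safe rule with*

$$
O\!\left(\frac d\varepsilon\log^{13}\frac d\varepsilon\right)
$$

*forced choices. Each question uses at most two focal sets other than $\{O_1\}$, $\{O_r\}$ and $\{O_1,O_r\}$.*

*Proof.* Put

$$
\gamma=\varepsilon/3,\qquad J=3\lceil\log_2(2/\gamma)\rceil,\qquad\beta=\frac1{16J},\qquad D_i=(\tfrac12+4\beta)^i .
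$$

First apply Lemma 2 to every column. Then run the following recursion, starting at depth 0 with the set of all consistent tables. A call at depth $i$ receives a set $G$ of diameter at most $D_i$.

1. If $D_i\le\gamma/2$, return.
2. Apply Lemma 5 with $D=D_i$ and $\eta=\beta\gamma/(1000D_i)$. Note that $\eta\le\beta/500$.
3. If now $\operatorname{diam}G\le D_i/2$, make a call on $G$ at depth $i+1$. Otherwise, make calls at depth $i+1$ on the two sets given by Lemma 6.

After a call returns, every difference of remaining tables of $G$ satisfies

$$
M(\Delta)\le\gamma\|\Delta\| . \tag{9}
$$

In step 1, this follows from $M(\Delta)\le2\|\Delta\|^2$. In step 3, it follows from (8) and induction.

Since $\frac12+4\beta\le\frac34$, the depth is at most $J$. There are at most $2^i$ calls at depth $i$, and $2^iD_i=(1+8\beta)^i\le e^{1/2}$. By Lemma 5, all the calls at one depth together ask

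$$
O\!\left(\frac{d}{\beta\gamma}\log^{11}\frac d\varepsilon\right)
$$

questions. Summing over the depths gives the stated bound, which also covers the calls to Lemma 2.

Finally, let $\Delta\ne0$ be a difference of two tables consistent with all the answers. Let its largest entry in absolute value be $\Delta_{ij}$, and put $\rho_k=\Delta_{ik}/\Delta_{ij}$. Then $|\rho_k|\le1$, and (9) gives

$$
\|\Delta_k-\rho_k\Delta_j\|=\frac{|\det(\Delta_j,\Delta_k)|}{\|\Delta\|}\le\gamma\quad\text{for all }k .
$$

By Lemma 2, there is $\lambda$ with $|\Delta_j(\lambda)|\le2\gamma$. For this $\lambda$, we have $|\Delta_k(\lambda)|\le3\gamma=\varepsilon$ for all $k$. Proposition 1 now supplies a rule that is safe for every consistent table, and in particular for the DM's. ∎

## 5. Comparison with Some Existing Results

### 5.1. Comparison with Denœux and Shenoy's and Jaffray's theories

Denœux and Shenoy [9] measure the burden of elicitation by counting parameters, and show that dominance reduces the count from order $2^r$ to order $r^2$. In the ranges of Theorem 4.1, these counts also govern the cost under forced choice, up to logarithmic factors, but each parameter costs about $1/\varepsilon$ questions. Neither elaborate lotteries nor the monotonicity supplied by dominance removes this factor.

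In Jaffray's theory [14], utilities are real numbers and preferences are complete. Every forced choice then reveals a weak inequality, and bisection assesses $d$ utilities in $[0,1]$ with $O(d\log(1/\varepsilon))$ questions. The factor $1/\varepsilon$ is thus a consequence of passing from numbers to intervals.

### 5.2. Comparison with other work on elicitation and search

Flanigan and Si [10] study forced pairwise comparisons in a model of internal pluralism, and report that a learner who uses reports of indecision learns faster. Nakharutai, Troffaes and Destercke [16] elicit upper previsions in order to solve a given decision problem. Approximate optimality for incomplete preferences, related to Definition 1, is studied by Troffaes [17]. We know of no earlier worst-case bound for finding a safe rule from forced choices.

Blum et al. [6] consider learning when answers to queries near the boundary of a concept are unreliable. In our problem, the unreliable questions need not be close calls, since incomparable lotteries can differ greatly at both endpoints.

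Deligkas, Mertzios and Spirakis [8] observe that finding one of two targets on a path takes linearly many queries when an adversary decides which target each answer points to. The two rows of a table play a similar role here. We do not have to find either row, however. The analogous goal on a path, finding a point between the targets, is met by ordinary bisection, so their observation does not give Theorem 4.1.

### 5.3. Comparison with plank theorems

The theorems of Bang [4] and Ball [3] bound the total width, or the total relative width, of planks covering a convex body. Bezdek [5] and Bakaev and Polyanskii [2] study total width for bodies with a hole. Lemma 1 requires every plank to avoid the origin, measures width relative to distance from the origin, and gains a factor of the dimension. In this respect it is a continuous counterpart of the results of Jamison [15] and of Alon and Füredi [1] on hyperplanes covering all points of a grid but one.

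## 6. Summary and Conclusions

Forced binary choices cannot always identify an interval-valued utility function, or select an undominated lottery from a menu of three. They can always produce a safe rule for binary choices. For deterministic procedures, and in the ranges of Theorem 4.1, the worst-case number of questions is $2^r/\varepsilon$ in the general model and $r^2/\varepsilon$ under dominance, up to factors polylogarithmic in these quantities. This gives a quantitative reason to offer respondents the answer "I cannot compare these".

Several questions remain. We have not optimized the logarithmic factors. Our upper bound counts questions and does not bound computation time, so it is not a practical questionnaire. Our lower bound does not cover randomized procedures that may fail with small probability, or a DM known to resolve incomparability by tossing a coin.

## References

[1] N. Alon and Z. Füredi. Covering the cube by affine hyperplanes. *European Journal of Combinatorics*, 14:79–83, 1993.

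[2] E. Bakaev and A. Polyanskii. A sharp plank theorem for cube annuli. arXiv:2611.00379, 2026.

[3] K. Ball. The plank problem for symmetric bodies. *Inventiones Mathematicae*, 104:535–543, 1991.

[4] T. Bang. A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2:990–993, 1951.

[5] A. Bezdek. Covering an annulus by strips. *Discrete & Computational Geometry*, 30:177–180, 2003.

[6] A. Blum, P. Chalasani, S. A. Goldman, and D. K. Slonim. Learning with unreliable boundary queries. *Journal of Computer and System Sciences*, 56:209–222, 1998.

[7] S. Dasgupta. Coarse sample complexity bounds for active learning. In *Advances in Neural Information Processing Systems 18*, 2005.

[8] A. Deligkas, G. B. Mertzios, and P. G. Spirakis. Binary search in graphs revisited. arXiv:1702.08899, 2017.

[9] T. Denœux and P. P. Shenoy. An interval-valued utility theory for decision making with Dempster-Shafer belief functions. *International Journal of Approximate Reasoning*, 124:194–216, 2020. Numbering follows arXiv:1912.06594.

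[10] B. Flanigan and M. Si. Internal pluralism and the limits of pairwise comparisons. arXiv:2607.02672, 2026.

[11] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65:612–625, 2002.

[12] D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *Advances in Neural Information Processing Systems 23*, 2010.

[13] L.-K. Hua. A theorem on matrices over a sfield and its applications. *Acta Mathematica Sinica*, 1:109–163, 1951.

[14] J.-Y. Jaffray. Linear utility theory for belief functions. *Operations Research Letters*, 8:107–112, 1989.

[15] R. E. Jamison. Covering finite fields with cosets of subspaces. *Journal of Combinatorial Theory, Series A*, 22:253–266, 1977.

[16] N. Nakharutai, M. C. M. Troffaes, and S. Destercke. Elicitation for decision problems under severe uncertainties. In *Scalable Uncertainty Management*, 2024.

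[17] M. C. M. Troffaes. Finite approximations to coherent choice. In *Proceedings of ISIPTA*, 2007. See also arXiv:1203.0919.

[18] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15:234–251, 1987.
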